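# Tight Depth Bounds for Ensemble Logistic Regression under Leveled Homomorphic Encryption

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The ensemble method splits $n$ encrypted records into $B$ blocks, trains one model on each block and averages the models. It was proposed as a way to save multiplicative depth in homomorphic encryption (HE). We ask how shallow such an ensemble can be when the training rule is chosen optimally. We consider well-conditioned logistic regression in fixed dimension, with bounded features, an intercept and $B=o(\sqrt n)$. All members use one randomized rule, and each record may be encoded in any way before encryption. Put $D_0=\log n\,/\,(2\log(\log n/\log 2B))$. We prove that the least depth giving error $O(n^{-1/2})$ in probability is $\log_2D_0+O(1)$, and that this depth suffices to match the maximum likelihood estimator. For $B=n^{o(1)}$, the optimal degree is $(1+o(1))D_0$, and it is attained with $n^{1+o(1)}$ operations. Thus a single model needs only degree $(\frac12+o(1))\log n/\log\log n$, while polynomially many members need degree $\Theta(\log n)$. At the optimum, splitting the data costs depth.

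**INDEX TERMS** Ensemble, homomorphic encryption, logistic regression, lower bound, multiplicative depth, probabilistic polynomial.

## I. INTRODUCTION

In leveled HE, the multiplicative depth of a circuit governs the sizes of keys and ciphertexts and the cost of every operation. Iterative training is expensive in this measure, because each iteration consumes further levels.

Cheon, Kim, Kim and Song [1] proposed to save levels by ensemble gradient descent (GD). They run GD from random initial points on $B$ disjoint blocks of size $m=n/B$ and average the results. They argue that $O(\log m)$ iterations then replace $O(\log n)$ iterations when $B=o(\sqrt n)$, and they report substantial savings in experiments.

This comparison concerns one optimizer, and it leaves open what the ensemble structure itself does to the depth. *If each member may run any circuit, what is the least depth at which an average of $B$ members is statistically accurate, and how does it depend on $B$?*

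### A. OUR CONTRIBUTION

We answer this question for bounded features with an intercept, fixed dimension and conditioning, and $B=o(\sqrt n)$. The members use a common rule with independent random seeds, as in [1]. The data owner may encode each record separately, and the circuit must output the model itself. Accuracy is measured in probability. Section II gives the precise model. Define

$$\lambda=\frac{\log n}{\log 2B},\qquad D_0=\frac{\log n}{2\log\lambda}.\tag{1}$$

Theorem 1 constructs an ensemble of degree $O(D_0)$ that is asymptotically equivalent to the maximum likelihood estimator (MLE) of the whole dataset. Theorem 2 shows that degree $\Omega(D_0)$ is needed even for root-$n$ consistency, whatever the encoding or circuit size. For $B=n^{o(1)}$, both bounds are $(1+o(1))D_0$, which leaves at most two possible values of the optimal depth for large $n$.

| Number of members $B$ | Optimal degree |
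|---|---|
| $1$ | $(\frac12+o(1))\log n/\log\log n$ |
| $\exp((\log n)^\gamma)$, $0<\gamma<1$ | $(\frac1{2(1-\gamma)}+o(1))\log n/\log\log n$ |
| $n^{1/\log\log n}$ | $(\frac12+o(1))\log n/\log\log\log n$ |
| $n^\gamma$, $0<\gamma<\frac12$ | $\Theta(\log n)$ |

The first row is below the degree $\Omega(\log n)$ that mean-square accuracy requires (Remark 3). The saving comes from locating the data distribution approximately, with a polynomial that is allowed to fail occasionally, and then using a short local expansion. An average cannot absorb a large error of even one member. Each member must therefore have failure probability $O(1/B)$, and this reliability costs degree.

The results are asymptotic. They do not contradict the experiments of [1], and we make no claim of a practical speedup.

### B. RELATED WORKS

Work on encrypted logistic regression has reduced the levels used per iteration [2], [3], replaced iteration by an approximate closed form [4], and analyzed GD with polynomial gradients [1], [5]. With linear convergence, GD reaches error $n^{-1/2}$ in $O(\log n)$ iterations. We know of no earlier matching depth bounds that account for the number of members. Encoding records by polynomial statistics goes back to [6], [7].

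The accuracy of averaged local MLEs for $B=o(\sqrt n)$ is known [8], [9]. Polynomial approximation is a standard tool for bias correction, where one often locates the parameter before choosing the polynomial; see [10] and its references. In our setting, the locating step must itself have low degree. For this we use the probabilistic polynomials of Alman and Williams [11].

Low-degree lower bounds for estimation are usually proved in mean square [12], whereas ours allows arbitrary outputs on a failure event. It builds on the dimension argument of Smolensky [13], in the form used by Aspnes, Beigel, Furst and Rudich [14]. The closest lower bound that we know is Srinivasan's [15], for deciding between two coin biases over fields of positive characteristic. Our sampling reduction is of the same kind as his. The new step is a quantitative positivity estimate for the log-odds function, which handles real-valued approximation and yields the sharp constant.

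### C. ROAD MAP

Section II sets up the model and two tools. Section III constructs the ensemble, and Section IV proves the lower bound. Section V lists remaining questions.

## II. BACKGROUNDS

### A. LOGISTIC REGRESSION

A record is $z=yx$, where $y\in\{\pm1\}$ and $x\in\{1\}\times[-1,1]^{d-1}$. Let $S(t)=1/(1+e^{-t})$. A distribution $P$ of records has loss $C_P(\beta)=\mathbb E_P\log(1+e^{-z^T\beta})$, with gradient $-\mathbb E_P[S(-z^T\beta)z]$. We write $\beta(P)$ for the minimizer. The MLE of a dataset is the minimizer for its empirical distribution.

Fix $d\ge1$, $0<\ell\le1$ and $R>0$. Let $\mathcal P$ be the class of distributions such that $\mathbb E_Pzz^T\succeq\ell I$ and $\beta(P)$ exists with $\|\beta(P)\|\le R$. The logistic model need not be correct. Constants may depend on $d,\ell,R$, and logarithms are natural unless a base is shown.

The lower bound uses only a small subfamily. Fix any feature distribution with $\mathbb Exx^T\succeq\ell I$. For $|\theta|\le R$, let $P_\theta$ draw $y$ independently of $x$, with $\Pr[y=1]=S(\theta)$. Then $\beta(P_\theta)=(\theta,0,\dots,0)$. The mean label $\tau=\mathbb Ey$ satisfies

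$$\theta=g(\tau):=\log\frac{1+\tau}{1-\tau},\qquad |\tau|\le a:=\tanh(R/2).$$

### B. ENSEMBLES OF HOMOMORPHIC CIRCUITS

A *rule* is a measurable function $f(z_1,\dots,z_m;\omega)\in\mathbb R^d$, where the seed $\omega$ is independent of the data. Split $n=Bm$ independent records into blocks $\mathcal L_1,\dots,\mathcal L_B$, and draw i.i.d. seeds $\omega_b$. The *ensemble* is

$$\widehat\beta^B=\frac1B\sum_{b=1}^Bf(\mathcal L_b;\omega_b).$$

To evaluate a rule under HE, the data owner encrypts a vector of real numbers for each record. This *encoding* may be any function of that record and the seed. The server evaluates an arithmetic circuit whose public constants may depend on $n,B,d,\ell,R$ and the seed. Its *depth* counts ciphertext–ciphertext multiplications along a path. We treat real arithmetic as exact, and we do not count the data-independent preparation of the circuit. There is no computation after decryption. Ensemble GD with a polynomial sigmoid [1] fits this model.

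A rule has *degree* at most $D$ if, for every seed, it is a sum of functions that each depend on at most $D$ records. This notion is also called coordinate degree [16]. A circuit of depth $L$ has degree at most $2^L$ under every encoding.

An ensemble is *root-$n$ consistent* on a class if, for every $\eta>0$, there is $M$ such that

$$\sup_P\Pr\big[\|\widehat\beta^B-\beta(P)\|>M/\sqrt n\big]\le\eta$$

for all large $n$. It is *efficient* if its distance from the full-data MLE is $o(n^{-1/2})$ in probability, uniformly over $\mathcal P$.

Throughout, $B=B(n)=o(\sqrt n)$. Hence $2\le\lambda\le\log_2n$ for large $n$, and $D_0\to\infty$. Also, $\lambda\to\infty$ exactly when $B=n^{o(1)}$.

### C. POLYNOMIALS ON THE BOOLEAN CUBE

**Lemma 1** ([11], Th. 1.2). *For every symmetric function $h:\{0,1\}^N\to\{0,1\}$ and $0<\eta<1/4$, there is a random integer polynomial $p$ of degree $O(\sqrt{N\log(1/\eta)})$ such that $\Pr[p(\xi)=h(\xi)]\ge1-\eta$ for every $\xi$.*

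The second tool is the standard harmonic decomposition (see [17]). Let $u$ be uniform on $\{\pm1\}^k$, let $s(u)=\sum_iu_i$, and let $s_\nu$ denote a sum of $\nu$ independent uniform signs. Put

$$d_j=\binom kj-\binom k{j-1}=\binom kj\frac{k-2j+1}{k-j+1}.$$

**Lemma 2.** *For $0\le j\le k/2$, there are disjoint sets $\mathcal H_j$, each consisting of $d_j$ polynomials of degree $j$, with the following property. For $h\in\mathcal H_j$, $h'\in\mathcal H_{j'}$ and any function $\varphi$,*

$$\mathbb E[hh'\varphi(s(u))]=\mathbf 1\{h=h'\}\,\mathbb E\,\varphi(s_{k-2j}).$$

*Proof.* The images of $h_0=\prod_{i\le j}(u_{2i-1}-u_{2i})$ under coordinate permutations span the Specht module of shape $(k-j,j)$. These modules are absolutely irreducible and pairwise nonisomorphic, and they have dimensions $d_j$ [18]. Let $\mathcal H_j$ be an orthonormal basis of the $j$th module.

The form $\mathbb E[hh'\varphi(s(u))]$ is permutation invariant. By Schur's lemma, it vanishes between different modules and is a multiple of $\mathbb E[hh']$ on each module. To find the multiple, note that $h_0^2$ is proportional to the indicator that all $j$ pairs cancel. Conditioned on this event, $s(u)$ is distributed as $s_{k-2j}$. ∎

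## III. AN ENSEMBLE OF OPTIMAL DEPTH

Each member will use a few records to choose a distribution $Q\in\mathcal P$ close to the true one. It will then evaluate a Taylor polynomial, centered at $Q$, for the MLE of its block. We first construct these polynomials and then carry out the choice in low degree.

### A. LOCAL EXPANSION OF THE MINIMIZER

For $\alpha\in\mathbb N^d$, let $T_\alpha(z)=\prod_iT_{\alpha_i}(z_i)$ be the tensor Chebyshev polynomial. Put $|\alpha|=\sum_i\alpha_i$ and $\mu_\alpha(P)=\mathbb E_PT_\alpha\in[-1,1]$. Consider

$$\Omega=\{\beta\in\mathbb C^d:\ \|\mathrm{Re}\,\beta\|<R+1,\ \|\mathrm{Im}\,\beta\|<1/(4\sqrt d)\}.$$

For $\beta\in\Omega$ and $z$ in a small fixed complex neighborhood of $[-1,1]^d$, we have $|\mathrm{Im}\,z^T\beta|\le1$. There $S(-z^T\beta)$ is holomorphic and bounded by $1$. Its Chebyshev coefficients in $z$ therefore decay geometrically. So there is $\rho\in(0,1)$ such that

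$$\nabla C_P(\beta)=\sum_\alpha v_\alpha(\beta)\mu_\alpha(P),\qquad\sup_\Omega\|v_\alpha\|=O(\rho^{2|\alpha|}),\tag{2}$$

where each $v_\alpha$ is holomorphic on $\Omega$ and real at real points. For a complex sequence $\Delta=(\Delta_\alpha)_{\alpha\ne0}$, define

$$\|\Delta\|_*=\sum\rho^{2|\alpha|}|\Delta_\alpha|\ \le\ \|\Delta\|=\sum\rho^{|\alpha|}|\Delta_\alpha|.$$

**Lemma 3.** *There is $\varepsilon_0>0$ such that every $Q\in\mathcal P$ has a holomorphic map $\Psi_Q$ on $\{\|\Delta\|_*<\varepsilon_0\}$, bounded by $R+1$, with the following property. If $P'$ is any distribution of records and $\Delta=\mu(P')-\mu(Q)$ is in this ball, then $C_{P'}$ has the unique minimizer $\Psi_Q(\Delta)$.*

*Proof.* The Hessian $H=\nabla^2C_Q(\beta(Q))$ is at least $\ell S'(R\sqrt d)I$. Consider the map

$$\beta\mapsto\beta-H^{-1}\Big(\nabla C_Q(\beta)+\sum_{\alpha\ne0}v_\alpha(\beta)\Delta_\alpha\Big)$$

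on the closed complex ball of radius $r_0\le1/(8\sqrt d)$ around $\beta(Q)$. By (2) and Cauchy's estimates, its derivative has norm $O(r_0+\|\Delta\|_*)$. It moves the center by $O(\|\Delta\|_*)$.

Choose $r_0$ and then $\varepsilon_0$ small, independently of $Q$. The map is then a $\frac12$-contraction of the ball into itself. Its fixed point $\Psi_Q(\Delta)$ is a uniform limit of holomorphic iterates, so it is holomorphic.

If $\Delta=\mu(P')-\mu(Q)$, the fixed point is a real zero of $\nabla C_{P'}$. The contraction bound shows that the Hessian of $C_{P'}$ is nonsingular there. By convexity, this point is the unique minimizer. ∎

Cauchy's estimates also give, with $\Psi_Q'$ the derivative at $0$,

$$\Psi_Q(\Delta)=\beta(Q)+\Psi_Q'\Delta+O(\|\Delta\|^2)\qquad\text{for }\|\Delta\|\le\varepsilon_0/2.\tag{3}$$

**Lemma 4.** *Let $U=\lceil\log n/\log(1/\rho)\rceil$. For every $Q\in\mathcal P$ and $K\ge1$, there is a real polynomial map $\Pi_Q$ of degree at most $K$ in $(\Delta_\alpha)_{1\le|\alpha|\le U}$, with $n^{o(1)}$ monomials, such that*

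$$\|\Pi_Q(\Delta)-\Psi_Q(\Delta)\|=O(\kappa^K+1/n)\qquad\text{whenever }\|\Delta\|\le\varepsilon_0\kappa,\ \ 0<\kappa\le\tfrac12.$$

*Proof.* The function $(\sigma,w)\mapsto\Psi_Q\big((\sigma w^{|\alpha|}\Delta_\alpha)_\alpha\big)$ is holomorphic and bounded by $R+1$ for $|\sigma|<1/\kappa$ and $|w|<1/\rho$. Its coefficient of $\sigma^kw^t$ has norm at most $(R+1)\kappa^k\rho^t$.

By the Taylor expansion of $\Psi_Q$ at $0$, this coefficient is a fixed real combination of the monomials $\Delta_{\alpha_1}\cdots\Delta_{\alpha_k}$ with $\sum_i|\alpha_i|=t$. Let $\Pi_Q$ be the sum of the coefficients with $k\le K$ and $t\le U$. Evaluating at $\sigma=w=1$ and summing the two geometric tails gives the error bound.

For each fixed $x\in(0,1)$, the number of monomials is at most $x^{-U}\prod_{\alpha\ne0}(1-x^{|\alpha|})^{-1}$, and the product converges. Taking $x$ arbitrarily close to $1$ gives the bound $e^{o(U)}=n^{o(1)}$. ∎

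### B. THE MEMBER RULE

For $0<\delta\le1/4$, choose $U_0=O(\log(1/\delta))$ with $\sum_{|\alpha|>U_0}\rho^{|\alpha|}\le\delta$. Let $\mathcal A=\{\alpha:1\le|\alpha|\le U_0\}$ and $J=|\mathcal A|=O(\log^d(1/\delta))$. There is a constant $c_1\ge2$ such that

$$|\Delta_\alpha|\le5\delta\text{ on }\mathcal A\ \text{ and }\ |\Delta_\alpha|\le2\text{ elsewhere}\quad\Longrightarrow\quad\|\Delta\|\le\varepsilon_0c_1\delta.\tag{4}$$

We use the parameters

$$\delta=\min\Big\{\frac1{2c_1},\frac{(\log\lambda)^{d+4}}\lambda\Big\},\qquad\eta=\frac{\delta^3}{(2B)^2},$$

$$N=\Big\lceil\frac{2\log(1/\eta)}{\delta^2}\Big\rceil,\qquad K=\Big\lceil\frac{\frac12\log n+\log\log n}{\log(1/(c_1\delta))}\Big\rceil.$$

Since $N$ is polylogarithmic in $n$, we have $N\le m$ for large $n$.

The encoding of $z_i$ consists of the numbers $T_\alpha(z_i)$ for $1\le|\alpha|\le U$ and bits $\xi_{i\alpha}$ for $\alpha\in\mathcal A$. The bit $\xi_{i\alpha}$ equals $1$ with probability $(1+T_\alpha(z_i))/2$, using independent coins from the seed. Define the pilot moments

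$$\widetilde\mu_\alpha=\frac2N\sum_{i\le N}\xi_{i\alpha}-1.$$

For each of the $O(1/\delta)$ possible values $t$ of $\lfloor\widetilde\mu_\alpha/\delta\rfloor$, the indicator of $\lfloor\widetilde\mu_\alpha/\delta\rfloor=t$ is a symmetric function of $N$ bits. Let $p_{\alpha,t}$ be a polynomial for it from Lemma 1, with error $\eta$, drawn from the seed independently of the bits.

Call a vector $\mathbf t=(t_\alpha)_{\alpha\in\mathcal A}$ of possible values *feasible* if some $Q\in\mathcal P$ satisfies $|\mu_\alpha(Q)-\delta t_\alpha|\le2\delta$ for all $\alpha\in\mathcal A$. Fix one such distribution $Q_{\mathbf t}$ for each feasible vector.

> **Algorithm 1** One member of the ensemble
>
> **Input:** The encoded records of one block.
>
> 1. Compute $\widehat\mu_\alpha=\frac1m\sum_{i\le m}T_\alpha(z_i)$ for $1\le|\alpha|\le U$.
> 2. Output
> $$f=\sum_{\mathbf t\text{ feasible}}\Big(\prod_{\alpha\in\mathcal A}p_{\alpha,t_\alpha}(\xi_{1\alpha},\dots,\xi_{N\alpha})\Big)\,\Pi_{Q_{\mathbf t}}\big(\widehat\mu-\mu(Q_{\mathbf t})\big).$$

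### C. STATISTICAL GUARANTEE AND COST

*Accuracy of one member.* Let the records have distribution $P\in\mathcal P$. Call a block *good* if every $p_{\alpha,t}$ takes its correct value, and if $\widetilde\mu_\alpha$ and $\widehat\mu_\alpha$ are both within $\delta$ of $\mu_\alpha(P)$ for all $\alpha\in\mathcal A$.

By Lemma 1 and Hoeffding's inequality, a block fails to be good with probability $O(J\eta/\delta)$. Hence some block fails with probability $O(J\delta^2/B)$. This tends to zero: $J\delta^2$ is always bounded, and it tends to zero along the $n$ with $B\le\log n$.

On a good block, the vector $t_\alpha=\lfloor\widetilde\mu_\alpha/\delta\rfloor$ is feasible, as $P$ itself shows. Its product of selectors in Algorithm 1 equals $1$, and all other products equal $0$. Moreover, $|\widehat\mu_\alpha-\mu_\alpha(Q_{\mathbf t})|\le5\delta$ on $\mathcal A$. Let $P_b$ be the empirical distribution of the block. Then (4) and Lemmas 3 and 4, with $\kappa=c_1\delta$, give

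$$\|f-\beta(P_b)\|=O\big((c_1\delta)^K+1/n\big)=O\big(1/(\sqrt n\log n)\big).\tag{5}$$

*Accuracy of the average.* Put $\Delta^{(b)}=\mu(P_b)-\mu(P)$, and let $\bar\Delta$ be the average of these sequences. By Minkowski's inequality, $\mathbb E\|\Delta^{(b)}\|^2=O(1/m)$ and $\mathbb E\|\bar\Delta\|^2=O(1/n)$.

When all blocks are good, (4) shows that these sequences all have norm at most $\varepsilon_0/2$. Then $\beta(P_b)=\Psi_P(\Delta^{(b)})$, and the full-data MLE is $\Psi_P(\bar\Delta)$. The linear terms in (3) cancel, so

$$\Big\|\frac1B\sum_b\beta(P_b)-\Psi_P(\bar\Delta)\Big\|=O\Big(\frac1B\sum_b\|\Delta^{(b)}\|^2\Big).$$

The right side has expectation $O(B/n)=o(n^{-1/2})$. Together with (5), this proves efficiency. Root-$n$ consistency follows from (3) and the bound on $\mathbb E\|\bar\Delta\|^2$.

*Degree and depth.* Our parameters satisfy

$$J=O((\log\lambda)^d),\qquad\delta^{-1}=O\big(\lambda/(\log\lambda)^{d+4}\big),\qquad\log(1/\eta)=O(\log\lambda\cdot\log2B).$$

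A product of selectors has degree $O(J\sqrt{N\log(1/\eta)})=O(J\delta^{-1}\log(1/\eta))$. This is at most an integer $D_1=\Theta(\log n/(\log\lambda)^3)$.

Next, $\log(1/(c_1\delta))=\Theta(\log\lambda)$, and the ratio of these two logarithms tends to $1$ as $\lambda\to\infty$. Thus $D=K+D_1$ is $O(D_0)$, and it is $(1+o(1))D_0$ when $\lambda\to\infty$.

Expand the output as a combination of products of bits and affine forms $\widehat\mu_\alpha-\mu_\alpha(Q_{\mathbf t})$. Each product has at most $D$ factors. Balanced multiplication trees give depth at most $\lceil\log_2D\rceil$.

*Size.* There are $\exp(O((\log\lambda)^{d+1}))=n^{o(1)}$ feasible vectors, and each $\Pi_{Q_{\mathbf t}}$ has $n^{o(1)}$ monomials. A product of selectors can be taken multilinear in $NJ$ bits, and $NJ/D_1=\lambda^{O(1)}$. Its number of monomials is therefore at most

$$\big(e(1+NJ/D_1)\big)^{D_1}=\exp\big(O(\log n/(\log\lambda)^2)\big).$$

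This is always polynomial in $n$, and it is $n^{o(1)}$ when $\lambda\to\infty$. Step 1 costs $O(n\log^dn)$ linear operations over all blocks. We have proved the following.

**Theorem 1.** *Let $B=o(\sqrt n)$. The ensemble of Algorithm 1 is efficient and root-$n$ consistent on $\mathcal P$. It encodes each record by $O(\log^dn)$ numbers. It has degree at most $D=O(D_0)$, and it is computed by a polynomial-size circuit of depth at most $\lceil\log_2D\rceil$. If $B=n^{o(1)}$, then $D=(1+o(1))D_0$, and the circuit has $n^{1+o(1)}$ operations, of which $n^{o(1)}$ are ciphertext–ciphertext multiplications.*

**Remark 1.** Suppose that the features take values in a fixed public finite set, as binary features and genotypes do. Every function of a record is then a polynomial of bounded degree in that record. So the server can compute the encoding from the raw encrypted records with $O(1)$ extra levels.

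## IV. LOWER BOUND ON THE DEPTH

We now consider the family $\{P_\theta\}$ and only the first coordinate of the output. We reduce estimation to approximation of $g$ on most of a Boolean cube, and we prove a lower bound for that problem. We then relate the size of the exceptional set to $B$.

### A. REDUCTION TO THE CUBE

For $u\in\{\pm1\}^k$, put $\tau(u)=a\,s(u)/k$.

**Lemma 5.** *Suppose that a real-valued rule $f$ of degree at most $D$, on any number of records, satisfies $\Pr_\theta[|f-\theta|>\varepsilon]\le\eta$ for all $|\theta|\le R$. Then, for every $k$, some polynomial $F$ of degree at most $D$ satisfies $|F(u)-g(\tau(u))|\le\varepsilon$ at all but at most $\eta2^k$ points of $\{\pm1\}^k$.*

*Proof.* Given $u$, generate each label independently as follows. With probability $a$, copy a uniformly chosen coordinate of $u$. Otherwise, use a fair sign. Draw the features independently. The records are then i.i.d. from $P_\theta$ with $\theta=g(\tau(u))$.

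Average the failure probability over $u$. We may fix all the other randomness, including the seed, so that at most $\eta2^k$ points fail. Each record now depends on at most one coordinate of $u$. The output is a sum of functions of at most $D$ coordinates, so it is a polynomial of degree at most $D$. ∎

### B. APPROXIMATING THE LOG-ODDS ON MOST OF THE CUBE

**Lemma 6.** *There is $c\in(0,1)$, depending only on $a$, with the following property. Let $k$ be odd, let $0\le j_0\le r$, and let $2r+D<k$. Put*

$$w=\sum_{j=j_0}^r(r-j+1)\,d_j.$$

*If a polynomial $F$ of degree at most $D$ satisfies $|F(u)-g(\tau(u))|\le\varepsilon$ at all but fewer than $w$ points of $\{\pm1\}^k$, then*

$$\varepsilon\ge\zeta:=\Big(\frac{c\,(k-2r)}k\Big)^{k-2j_0}.$$

*Proof.* Write $\chi(u)=\prod_iu_i$ and $\tau=\tau(u)$. Note that $\chi=(-1)^{(k-s(u))/2}$ is a function of $s(u)$, so Lemma 2 applies to expressions containing it.

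*Step 1: a positivity estimate.* Let $h\in\mathcal H_j$ with $j_0\le j\le r$, and let $A$ be a real polynomial of degree at most $r-j$. We claim that

$$(-1)^j\,\mathbb E\big[\chi h^2A(\tau)^2g(\tau)\big]\ge\zeta\,\mathbb E\big[h^2A(\tau)^2\big].\tag{6}$$

Put $\nu=k-2j$. This number is odd, and $2\deg A\le\nu-1$. Let $\Phi=A^2g$ and $\tau_i=a(\nu-2i)/k$ for $0\le i\le\nu$. By Lemma 2, the left side of (6) equals

$$2^{-\nu}\sum_{i=0}^\nu(-1)^i\binom\nu i\Phi(\tau_i)=\Big(\frac ak\Big)^\nu\nu!\ \Phi[\tau_0,\dots,\tau_\nu],\tag{7}$$

where the brackets denote the divided difference.

We use the representation $g(\tau)=\int_{-1}^1\tau\,(1-v\tau)^{-1}dv$. For $v\neq0$, the function $\tau A(\tau)^2/(1-v\tau)$ differs from $v^{-1}A(1/v)^2/(1-v\tau)$ by a polynomial in $\tau$ of degree at most $2\deg A<\nu$. The divided difference annihilates this polynomial. The divided difference of $1/(1-v\tau)$ is $v^\nu/\prod_i(1-v\tau_i)$. Consequently,

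$$\Phi[\tau_0,\dots,\tau_\nu]=\int_{-1}^1\frac{A^*(v)^2}{\prod_i(1-v\tau_i)}\,dv,\qquad A^*(v)=v^{(\nu-1)/2}A(1/v).$$

The nodes come in pairs $\pm\tau_i$ inside $(-1,1)$, so the denominator lies in $(0,1]$.

The function $A^*$ is a polynomial with the same nonzero coefficients as $A$. Let $\|A\|_1$ be the sum of their absolute values. The corresponding sum for the $i$th Legendre polynomial is at most $3^i$. Expanding $A^*$ in Legendre polynomials and applying Cauchy–Schwarz therefore gives an absolute constant $c_0\in(0,1)$ with

$$\int_{-1}^1A^*(v)^2dv\ \ge\ c_0^\nu\|A\|_1^2\ \ge\ c_0^\nu\max_{[-1,1]}A^2\ \ge\ c_0^\nu\,\mathbb E[h^2A(\tau)^2].$$

Since $\nu!\ge(\nu/e)^\nu$, expression (7) is at least $(c\nu/k)^\nu\,\mathbb E[h^2A(\tau)^2]$, where $c=ac_0/e$. Finally, $k-2r\le\nu\le k-2j_0$, which proves (6).

*Step 2: removing the exceptional points.* Consider the functions

$$q=\sum_{j=j_0}^r\sum_{h\in\mathcal H_j}h\,A_h(\tau),\qquad\deg A_h\le r-j.$$

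By Lemma 2, $\mathbb Eq^2=\sum_{j,h}\mathbb EA_h(a\,s_{k-2j}/k)^2$. A nonzero $A_h$ cannot vanish at all $k-2j+1$ nodes. These functions therefore form a space of dimension $w$, and we can choose a nonzero $q$ that vanishes at every exceptional point. Define

$$q'=\sum_{j=j_0}^r(-1)^j\sum_{h\in\mathcal H_j}h\,A_h(\tau).$$

Lemma 2 and (6) give $\mathbb Eq'^2=\mathbb Eq^2$ and $\mathbb E[\chi qq'g(\tau)]\ge\zeta\,\mathbb Eq^2$.

On the other hand, $qq'F$ has degree at most $2r+D<k$, so it is orthogonal to $\chi$. Since $|g(\tau)-F|\le\varepsilon$ wherever $q\ne0$, we obtain

$$\zeta\,\mathbb Eq^2\le\mathbb E\big[\chi qq'(g(\tau)-F)\big]\le\varepsilon\,\mathbb E|qq'|\le\varepsilon\,\mathbb Eq^2.$$

Dividing by $\mathbb Eq^2>0$ completes the proof. ∎

### C. RELIABILITY OF THE MEMBERS

The next lemma is a standard characteristic function argument. It assumes no moments.

**Lemma 7.** *Let $X_1,\dots,X_B$ be i.i.d. real random variables with $\Pr[|\sum_iX_i|>B\varepsilon]\le1/20$. Then, for $1\le b\le B$,*

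$$\Pr\big[|X_1+\dots+X_b|>20B\varepsilon\big]\le b/B.$$

*Proof.* Let $\varphi$ be the characteristic function of $X_1$, and let $t_0=1/(10B\varepsilon)$. For $|t|\le t_0$, we have $|\varphi(t)^B-1|\le|t|B\varepsilon+1/10\le1/5$.

Thus $\varphi$ has a continuous logarithm $\psi$ on $[-t_0,t_0]$ with $\psi(0)=0$. By continuity, $B\psi$ is the principal logarithm of $\varphi^B$, so $|B\psi|\le1/4$. It follows that $|1-\varphi^b|\le b/(2B)$. The truncation inequality now gives

$$\Pr\big[|X_1+\dots+X_b|>2/t_0\big]\le\frac1{t_0}\int_{-t_0}^{t_0}(1-\varphi(t)^b)\,dt\le\frac bB.\qquad∎$$

### D. THE OPTIMAL DEPTH

**Theorem 2.** *Let $B=o(\sqrt n)$. If an ensemble of degree $D$ is root-$n$ consistent on $\{P_\theta:|\theta|\le R\}$, then $D=\Omega(D_0)$. If $B=n^{o(1)}$, then $D\ge(1-o(1))D_0$.*

*Proof.* Both cases below apply Lemma 6 with $r=\lfloor(k-D-1)/2\rfloor$, so that $k-2r\in\{D+1,D+2\}$.

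*Case 1: $\log B<(\log\log n)^2$.* Here $\log\lambda\sim\log\log n$. Fix $\gamma\in(0,1)$, and suppose that for infinitely many $n$ the degree is at most

$$D=\Big\lfloor\frac{(1-\gamma)\log n}{2\log\log n}\Big\rfloor.$$

Take the odd $k\in\{D^2,D^2+1\}$ and $j_0=r-\lceil\gamma D/4\rceil$. For $j_0\le j\le r$ and large $n$,

$$D<k-2j\le(1+\gamma/2)D+4\le2\sqrt k.$$

In this range $\binom kj=\Omega(2^k/\sqrt k)$, and so $d_j=\Omega(2^k/D^2)$. Summing gives $w\ge c_2\gamma^22^k$ for an absolute constant $c_2>0$.

The whole ensemble is a rule of degree at most $D$ on $n$ records. By consistency, there is $M$ such that its error exceeds $M/\sqrt n$ with probability at most $c_2\gamma^2/2$. Lemmas 5 and 6 yield

$$\frac M{\sqrt n}\ge\Big(\frac{cD}k\Big)^{(1+\gamma/2)D+4}=n^{-(1+\gamma/2)(1-\gamma)/2+o(1)}.$$

This is impossible for large $n$, because $(1+\gamma/2)(1-\gamma)<1$. As $\gamma$ was arbitrary, the degree is at least $(1-o(1))D_0$.

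*Case 2: $\log B\ge(\log\log n)^2$.* We may assume $D\le\log n$, since $D_0<\log n$. Choose $M$ for failure probability $1/20$. Put $b=\lceil B/n^{1/8}\rceil$ and $B'=B/b$. Then

$$\tfrac12\min\{B,n^{1/8}\}\le B'\le\min\{B,n^{1/8}\}.$$

Apply Lemma 7 to the errors of the members. The average of $b$ members, which is a rule of degree at most $D$, has error above $\varepsilon=20B'M/\sqrt n$ with probability at most $1/B'$.

Let $k$ be the least odd integer that is at least $(D+2)\big(1+2(D+2)/\log B'\big)$. Take $j_0=r$ and write $\nu=k-2r$. Then $\nu^2/k\le\frac12\log B'$. The entropy bound for binomial coefficients gives $\binom kr\ge2^ke^{-\nu^2/k}/(k+1)$. Hence, for large $n$,

$$w=d_r\ge\frac{2^k}{(k+1)^2\sqrt{B'}}>\frac{2^k}{B'},$$

because $k=O(\log^2n)$ while $B'$ exceeds every fixed power of $\log n$.

Since $D\le\log n$ and $\log B'=\Omega(\log2B)$, we also have $k/\nu=O(\lambda)$. Lemmas 5 and 6 give $\varepsilon\ge(c\nu/k)^\nu$, and therefore

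$$(D+2)\big(\log\lambda+O(1)\big)\ge\tfrac12\log n-\log B'-O(1).$$

We have $\log B'\le\frac18\log n$ and $\lambda\ge2$, so $D=\Omega(D_0)$. If $B=n^{o(1)}$, then $\log B'=o(\log n)$ and $\lambda\to\infty$, so $D\ge(1-o(1))D_0$. ∎

A circuit of depth $L$ has degree at most $2^L$. Theorems 1 and 2 therefore answer our question.

**Corollary 1.** *For $B=o(\sqrt n)$, the least depth of an ensemble that is root-$n$ consistent on $\mathcal P$ is $\log_2D_0+O(1)$, and this depth suffices for efficiency. If $B=n^{o(1)}$, the least depth lies between $\log_2D_0-o(1)$ and $\log_2D_0+1+o(1)$.*

In particular, a single model has optimal depth $\log_2\log n-\log_2\log\log n+O(1)$. An ensemble of $n^\gamma$ members, for fixed $0<\gamma<1/2$, needs $\log_2\log\log n+O(1)$ additional levels.

**Remark 2.** Case 1 does not use the ensemble structure. Its bound $(\frac12-o(1))\log n/\log\log n$ holds for every root-$n$ consistent rule, including ensembles on overlapping bootstrap samples. Theorem 2 also covers members whose gates add independent, data-independent noise, since such noise can be included in the seeds.

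**Remark 3.** Accuracy in probability is essential in Theorem 1. Suppose that a rule of degree $D$ has mean squared error $O(1/n)$ uniformly on $\{P_\theta\}$. Its expectation is a polynomial of degree at most $D$ in $\tau$, and it lies within $O(n^{-1/2})$ of $g$ on $[-a,a]$. Apply Lemma 6 with $r=j_0=0$ and odd $k\in\{D+1,D+2\}$. This gives $c^{D+2}=O(n^{-1/2})$, so $D=\Omega(\log n)$, as in Bernstein's classical theory. Thus, for $B=n^{o(1)}$, no rule of the degree in Theorem 1 can have this mean-square guarantee.

## V. CONCLUSIONS

We determined, up to an additive constant, the depth needed by an average of $B=o(\sqrt n)$ identically specified members for well-conditioned logistic regression in fixed dimension, with per-record encodings and accuracy in probability. For $B=n^{o(1)}$, we also found the leading constant of the optimal degree. The optimal depth grows with $B$, because a larger ensemble needs more reliable members.

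Several questions remain. The leading constant of the degree is unknown for $B=n^\gamma$. For members that follow different rules, we proved only the single-model lower bound. Finally, we did not optimize the dependence on $d$ or analyze the working precision of Algorithm 1. Both would matter for an implementation in an approximate HE scheme.
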